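\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,cite,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Id}{\mathbf I}
\newcommand{\ind}{\mathrm{ind}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks[2]

\title{Capacity under Slow Mean-Square Drift:\\ A Sharp Two-Thirds Law for Regular Finite-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver whose channel drifts along an unknown path must learn the path while it decodes, and this can cost rate. We determine the cost to order $v^{2/3}$ in the root-mean-square drift $v$. For smooth finite-input channel families with a nondegenerate compound optimum, the deterministic-code, average-error capacity is $C_0-\frac32(Sv)^{2/3}+o(v^{2/3})$. Here $C_0$ is the compound capacity and $S$ is the value of an explicit log-determinant game between the drift spectrum and the input spectrum. Spectrally shaped codes with pilot-free soft Guessing Random Additive Noise Decoding (GRAND) attain this limit. We also find the constant for random codes with independent letters. Their loss can be larger by an arbitrary factor, even when uniform input achieves the capacity of every channel in the family. Under a total-variation budget, the loss has order $v^{2/3}$ whenever $S>0$.
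\end{abstract}

\section{Introduction}

A memoryless channel with an unknown but constant parameter supports every rate below its compound capacity $C_0$ \cite{bbt}. Once the parameter keeps moving, the work of learning it can no longer be amortized over a long codeword. Two questions follow: how much rate does slow drift cost, and what must the transmitter and receiver do to pay no more than that?

GRAND and soft GRAND decode by testing corrections in order of likelihood \cite{duffy,solomon}. Razeghi \cite{source} controls the query rank by the mismatch of the ordering posterior and applies this bound to switching and drift. For drift, that paper proves reliability of uniform random codes when a periodically refreshed pilot estimate has vanishing tracking error. At a fixed pilot ratio, its optimized tracking bound scales as the cube root of the drift per block. It gives no converse for drift. Query orders for a static unknown channel are treated in \cite{uncertainty}.

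Worst-case drift defines an arbitrarily varying channel (AVC) with a constraint on consecutive states. AVCs have been studied under single-letter costs \cite{cn}, block-constant states \cite{anb}, and sliding-window costs \cite{dey}. A general information-spectrum formula is given in \cite{lc}. For additive Gaussian AVCs with power constraints, the jammer and the transmitter both water-fill \cite{hn,ps}. For fading with a known law, the gain from processing pilots and data jointly is studied in \cite{dim}.

The exponent $2/3$ is familiar from estimation and prediction. It appears in Pinsker's sharp filtering bound \cite{pinsker}, in metric-entropy bounds on redundancy \cite{yb}, and in dynamic regret \cite{bw}. Those problems have no transmitter. Separately, line codes have long been used to suppress low frequencies \cite{justesen}, for instance to keep data sidebands away from a residual carrier \cite{yuen}.

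We know of no earlier result that gives the leading capacity loss under drift for a general channel family. We obtain it for smooth finite-input families whose compound optimum is nondegenerate, as specified in (A1)--(A2) below. There are two main results.

First, if the mean squared parameter step is at most $v^2$, the deterministic-code, average-error capacity is
\begin{equation}
C_0-\tfrac32(Sv)^{2/3}+o(v^{2/3}),\qquad v\to0 .
\label{eq:intro}
\end{equation}
The constant $S$ is given by \eqref{eq:S} in terms of single-letter information matrices, and we characterize when it is positive. The converse allows pilots, shared randomness, and any decoder. Achievability uses soft GRAND without pilots.

Second, random codes with independent letters obey \eqref{eq:intro} with a constant $S_\ind\ge S$. This class includes the random-subset ensemble of \cite{source}, with or without pilots. A gap arises because slow fluctuations in the composition of a codeword can look like drift to the receiver, and a shaped code can suppress them. For binary signaling with a residual carrier and a drifting phase, $S_\ind/S$ is unbounded over the signal parameters, although every constituent channel is a binary-input Gaussian channel. No improvement of the decoder makes uniform random codes optimal there.

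The proofs use the covering argument of \cite{yb}, Ahlswede's elimination of shared randomness \cite{ahlswede}, and local Gaussian limits in the manner of Le Cam. As in Dirichlet--Neumann bracketing, sine modes give one bound and cosine modes give the other.

\section{Drift Model and Spectral Game}

Logarithms are natural, $\Id$ is an identity matrix, and $c$ denotes finite constants that depend only on the channel family. The input alphabet $\A$ has $a\ge2$ letters. The channel $W_\theta$ has density $w_\theta(y|x)$ with respect to a fixed $\sigma$-finite measure. The set $\Theta\subset\mathbb R^d$ is a product of nondegenerate compact intervals and copies of $\mathbb R$, and $w_\theta$ is periodic in the unbounded coordinates. Compactness is understood modulo periods, and paths start in a fixed period cell.

Given a path $\theta^n$, letter $i$ passes independently through $W_{\theta_i}$. For $p\in\{1,2\}$, the path is \emph{admissible} if
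\begin{equation}
\sum_{i=2}^n\|\theta_i-\theta_{i-1}\|^p\le nv^p .
\label{eq:budget}
\end{equation}
Let $C_p(v)$ be the supremum of rates of deterministic codes whose average message-error probability vanishes uniformly over admissible paths. The case $p=1$ is the total-variation budget of \cite{source}, and $C_1(v)\le C_2(v)$.

Define $C_\ind(v)$ in the same way for $p=2$, but with a random codebook known to the decoder. The error is averaged over the codebook, and the transmitted word must have independent, not necessarily identically distributed, letters. Constant paths bound all these capacities by $C_0=\max_P\min_\theta I(P,W_\theta)$.

We assume the following.
\begin{itemize}
\item[(A1)] $w_\theta(y|x)$ is positive and twice continuously differentiable in $\theta$. Some $\Psi(y)\ge1$ bounds $\log w_\theta(y|x)$ and its first two derivatives in norm for all $(\theta,x)$, and $\int\Psi^3\sup_{\theta,x}w_\theta(\cdot|x)<\infty$.
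\item[(A2)] Some maximizer $P$ in the definition of $C_0$ has full support. Put $\cI(\theta)=I(P,W_\theta)$ and $\Theta_*=\{\theta:\cI(\theta)=C_0\}$. At each $\theta\in\Theta_*$, the $a$ densities $w_\theta(\cdot|x)$ are linearly independent, and $\partial_j\cI(\theta)\ne0$ for each coordinate $j$ that is at an endpoint of its interval.
\end{itemize}
We call these coordinates \emph{pinned} and the others \emph{free}. The set of pinned coordinates is locally constant on $\Theta_*$, which may be infinite. Both assumptions pass to product channels. Drift between blocks of a fixed length, with coding across blocks, is therefore covered by treating a block as a letter.

Assumption (A1) justifies all differentiations under the integral sign below. It also gives, for every input letter,
\begin{equation}
D(W_\theta\|W_{\theta'})+\E_\theta\Big(\log\frac{w_\theta}{w_{\theta'}}\Big)^2+\|w_\theta-w_{\theta'}\|_1^2\le c\|\theta-\theta'\|^2 .
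\label{eq:lip}
\end{equation}

\subsection{The Capacity Formula}

Let $Q_\theta$ be the output law under $P$, and put $D_\theta(x)=D(W_\theta(\cdot|x)\|Q_\theta)$. Let $\cL$ be the set of least favorable priors, that is, laws $\lambda$ on $\Theta_*$ with $\int D_\theta(x)\,d\lambda=C_0$ for all $x$. Optimality of $P$ gives $\min_{\Theta_*}\delta\cdot D_\theta\le0$ for every zero-sum vector $\delta$. By separation, the compact set $\cL$ is nonempty.

Fix $\chi:\A\to\mathbb R^{a-1}$ with mean zero and identity covariance under $P$. For $\theta\in\Theta_*$, let $(X,Y)\sim P\times W_\theta$. Put $\sigma=\nabla_\theta\log w_\theta(Y|X)$ and $\Gamma=\nabla^2\cI(\theta)$, with derivatives in pinned coordinates replaced by zero, so that $\Gamma\succeq0$. For the stacked vector $z=(\chi(X),\sigma)$, write
\[
\Cov z=\diag(\Id,J),\qquad
\Cov\E[z|Y]=G=\begin{pmatrix}G_X&G_c\\G_c^\top&J_Y\end{pmatrix}.
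\]
Thus $J$ and $J_Y$ are the Fisher informations with the input known and unknown. The block $G_c$ measures how much a change of input composition resembles a change of $\theta$ at the output.

For matrices $K\succeq0$ and $\Sigma\succeq0$ of orders $d$ and $a-1$, put $M=\diag(\Sigma-\Id,K)$ and
\begin{align}
\ell_\theta(K,\Sigma)&=\tfrac12\big[\log\det(\Id+JK)-\tr\Gamma K+\tr G_X(\Sigma-\Id)-\log\det(\Id+GM)\big],
\label{eq:ell}\\
\varphi_\theta(\Sigma,\omega)&=\max_{K\succeq0}\big[\ell_\theta(K,\Sigma)-\tfrac12\omega^2\tr K\big],
\qquad
\Phi(\lambda,\omega)=\min_{\Sigma\succeq0}\int\varphi_\theta(\Sigma,\omega)\,d\lambda(\theta).
\notag
\end{align}
In the proofs, $K$ and $\Sigma$ are the spectra of the drift and of the sequence $\chi(X_i)$ at a rescaled frequency $\omega>0$. Define
\begin{equation}
S=\max_{\lambda\in\cL}\frac1\pi\int_0^\infty\Phi(\lambda,\omega)\,d\omega,
\qquad
S_\ind=\max_{\lambda\in\cL}\frac1\pi\int_0^\infty\!\!\int\varphi_\theta(\Id,\omega)\,d\lambda(\theta)\,d\omega .
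\label{eq:S}
\end{equation}

\begin{theorem}[Capacity under Slow Mean-Square Drift]
\label{thm:main}
Under (A1)--(A2), as $v\to0$,
\[
C_2(v)=C_0-\tfrac32(Sv)^{2/3}+o(v^{2/3}),
\qquad
C_\ind(v)=C_0-\tfrac32(S_\ind v)^{2/3}+o(v^{2/3}).
\]
\end{theorem}

Section~\ref{sec:conv} proves the upper bounds, and Sections~\ref{sec:code}--\ref{sec:ach} prove the lower bounds.

We first check that \eqref{eq:S} is well defined. Write $\tau(C)=\frac12[\tr(C-\Id)-\log\det C]$ for the divergence of $\cN(0,C)$ from $\cN(0,\Id)$. Linear independence gives $G_X\succ0$, and positivity of the densities gives $G_X\prec\Id$. Hence $\Id+G^{1/2}MG^{1/2}\succ0$. It follows that $\ell$ is continuous, is convex in $\Sigma$, and satisfies
\begin{equation}
\ell_\theta(K,\Sigma)\le\ell_\theta(0,\Sigma)+\tfrac12\log\det(\Id+JK),
\qquad
\ell_\theta(0,\Sigma)=\tau\big(\Id+G_X^{1/2}(\Sigma-\Id)G_X^{1/2}\big).
\label{eq:ell0}
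\end{equation}
So the maximizing $K$ lie in a compact set that depends only on $\omega$. Also, $\ell_\theta(0,\Sigma)$ is coercive and is positive unless $\Sigma=\Id$, so the minimum over $\Sigma$ is attained. With $\bar J=\max\{1,\max_{\Theta_*}\|J\|\}$,
\[
0\le\Phi(\lambda,\omega)\le\max_{\Theta_*}\varphi_\theta(\Id,\omega)\le\tfrac d2\log^+(\bar J/\omega^2).
\]
The integrals in \eqref{eq:S} are therefore finite and upper semicontinuous in $\lambda$, and the maxima are attained.

\subsection{Reduction to Finitely Many Gaussian Modes}

For $s\in(0,1)$, put $r=\lceil\bar J^{1/2}/(2s)\rceil$, $\omega_k=\pi sk$, and $V_s=\max_{\lambda\in\cL}\sum_{k=1}^r\Phi(\lambda,\omega_k)$. Since $\Phi$ is nonincreasing in $\omega$ and vanishes beyond $\omega_r$,
\begin{equation}
sV_s\le S,\qquad \lim_{s\to0}sV_s=S.
\label{eq:riemann}
\end{equation}

\begin{lemma}[Strategies in the Spectral Game]
\label{lem:game}
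(a) There are $\Sigma_1,\dots,\Sigma_r\succ0$ and a zero-sum vector $\delta$ such that $\sum_k\varphi_\theta(\Sigma_k,\omega_k)-\delta\cdot D_\theta\le V_s+1$ for all $\theta\in\Theta_*$.

(b) There is a compactly supported law $\nu$ of $(\theta,K_1,\dots,K_r)$, with $\theta$-marginal in $\cL$, such that for all $\Sigma_k\succeq0$,
\[
\E_\nu\sum_k\ell_\theta(K_k,\Sigma_k)\ge V_s+\tfrac12\mathcal E,
\qquad \mathcal E\coloneqq\sum_k\omega_k^2\,\E_\nu\tr K_k .
\]
\end{lemma}

\begin{proof}
We use the minimax theorem in the following form \cite{fan}. If a payoff is affine and continuous in a maximizing variable that ranges over a compact convex set, and convex in the minimizing variable, then the maximum and the infimum commute.

Apply it to $\int[\sum_k\varphi_\theta(\Sigma_k,\omega_k)-\delta\cdot D_\theta]\,d\lambda$, where $\lambda$ ranges over all laws on $\Theta_*$. The infimum over $\delta$ is $-\infty$ unless $\lambda\in\cL$, so the value is $V_s$. Continuity lets us take $\Sigma_k\succ0$, which proves (a).

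Now write each $\varphi_\theta$ as a maximum over a compact set of matrices $K_k$, and apply the theorem to laws of $(\theta,K_1,\dots,K_r)$. The inf-max value is still $V_s$, and a maximizing law satisfies (b).
\end{proof}

Lemma~\ref{lem:game} and \eqref{eq:riemann} hold with the same proofs when every $\Sigma_k$ is fixed at $\Id$ and $S$ is replaced by $S_\ind$.

For a random word $X^L$, put $\beta(X^L)=\sup_{\|u\|=1}\E\|\sum_iu_i\chi(X_i)\|^2$. Every function $g$ on $\A$ is affine in $\chi$. Hence, if $\beta(X^L)=\cO(1)$ and $\|u\|\to0$,
\begin{equation}
\textstyle\sum_iu_i\big(g(X_i)-\E_Pg\big)\to0\quad\text{in mean square}.
\label{eq:lln}
\end{equation}
If $\psi$ is bounded and centered under a law $\mu$, then Hoeffding's lemma and the Donsker--Varadhan inequality give, for any $Z^L$ and $\|u\|=1$,
\begin{equation}
\textstyle\E\|\sum_iu_i\psi(Z_i)\|^2\le c_\psi\big(1+D(P_{Z^L}\|\mu^{\otimes L})\big).
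\label{eq:dv}
\end{equation}

\begin{lemma}[Gaussian Limit of Window Statistics]
\label{lem:clt}
Let $L\to\infty$, $\theta^{(L)}\to\theta\in\Theta_*$, and $\beta(X^L)=\cO(1)$. Let the path be independent of $X^L$, and put $\Delta_i=\theta_i-\theta^{(L)}$. Suppose $\max_i\|\Delta_i\|=\cO_P(L^{-1/2})$ and the squared pinned components of the $\Delta_i$ sum to $o_P(1)$. Let $b_1,\dots,b_r\in\mathbb R^L$ be orthonormal with entries $\cO(L^{-1/2})$. Let vector functions $f_L(x,y)=\cO(\Psi(y))$ converge almost everywhere to $f$ and have mean $o(L^{-1/2})$ under $P\times W_{\theta^{(L)}}$. Define
\[
\xi_k=\sum_ib_k(i)\chi(X_i),\qquad U_k=\sum_ib_k(i)\Delta_i,\qquad T_k=\sum_ib_k(i)f_L(X_i,Y_i).
\]
If $(\xi_k,U_k)_k$ converges in law, then $(T_k)_k$ converges jointly with it. In the limit,
\[
T_k=B_\chi\xi_k+B_\sigma U_k+N_k,\qquad B=(B_\chi\;\,B_\sigma)=\E[fz^\top],
\]
where the $N_k$ are i.i.d.\ $\cN(0,\Cov f-B_\chi B_\chi^\top)$ and independent of $(\xi_k,U_k)_k$.
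\end{lemma}

\begin{proof}
Condition on $X^L$ and the path. By dominated convergence, uniformly in $i$, the conditional mean of $f_L(X_i,Y_i)$ is
\[
o(L^{-1/2})+(B_\chi+o(1))\chi(X_i)+(g(X_i)+o_P(1))\Delta_i,
\qquad g(x)=\int f(x,y)\nabla w_\theta(y|x)^\top .
\]
The coefficient of $\chi(X_i)$ is deterministic and does not depend on $i$. By \eqref{eq:lln} with weights $b_k(i)\Delta_i$, the conditional mean of $T_k$ is $B_\chi\xi_k+B_\sigma U_k+o_P(1)$. Pinned components contribute $o_P(1)$ by the Cauchy--Schwarz inequality.

By \eqref{eq:lln} with weights $b_k(i)b_l(i)$, the conditional covariance of $T_k$ and $T_l$ tends in probability to $\mathbf 1\{k=l\}\E\Cov(f|X)$. Moreover, $\E\Cov(f|X)=\Cov f-B_\chi B_\chi^\top$. The summands are conditionally independent and their third absolute moments sum to $\cO(L^{-1/2})$. Lyapunov's theorem, applied conditionally, completes the proof.
\end{proof}

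We use the following choice of $f$. Let $f'(y)$ list an orthonormal basis of the span of the components of $\E[z|Y]$ in $L^2(P\times W_\theta)$. Let $f''(x,y)$ do the same for $z-\E[z|Y]$. Then $f=(f',f'')$ is centered and orthonormal. With $B'=\E[f'z^\top]$, we have $z=B^\top f$ and $\E[z|Y]=B'^\top f'$, so
\begin{equation}
B^\top B=\diag(\Id,J),\qquad B'^\top B'=G.
\label{eq:gram}
\end{equation}
We also use that divergence is jointly lower semicontinuous under weak convergence \cite{posner}, and hence so is mutual information.

\section{Converse under Mean-Square Drift}
\label{sec:conv}

Fix $s$ and the law $\nu$ of Lemma~\ref{lem:game}(b). Given $\Omega=(\theta,K_1,\dots,K_r)\sim\nu$, draw independent $U_k\sim\cN(0,K_k)$ and set their pinned components to zero, which does not affect $\ell_\theta$. Replace $U=(U_k)_k$ by zero if $\|U\|>L^{1/8}$. Define a window of the path by
\begin{equation}
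\theta_i=\theta+\Delta_i,\qquad \Delta_i=\sum_{k=1}^rb_k(i)U_k,\qquad b_k(i)=\sqrt{2/L}\,\sin\frac{\pi ki}L .
\label{eq:sine}
\end{equation}
For large $L$ this path stays in $\Theta$. It equals $\theta$ at $i=0$ and $i=L$, and
\begin{equation}
\E\sum_{i=1}^L\|\theta_i-\theta_{i-1}\|^2=\sum_k4\sin^2\!\Big(\frac{\pi k}{2L}\Big)\E\|U_k\|^2\le\frac{\mathcal E}{s^2L^2}.
\label{eq:energy}
\end{equation}

\begin{lemma}[Window Converse]
\label{lem:conv}
Uniformly over inputs independent of $(\Omega,U)$, as $L\to\infty$,
\[
I(X^L;Y^L|\Omega)\le LC_0-V_s-\tfrac12\mathcal E+o(1).
\]
\end{lemma}

\begin{proof}
For a fixed value of $\Omega$,
\begin{equation}
I(X^L;Y^L)=\E\sum_iD\big(W_{\theta_i}(\cdot|X_i)\|Q_\theta\big)-I(U;X^L,Y^L)-D(P_{Y^L}\|Q_\theta^{\otimes L}).
\label{eq:three}
\end{equation}
Let $\Gamma_x$ be the Hessian of $\theta'\mapsto D(W_{\theta'}(\cdot|x)\|Q_\theta)$ at $\theta$ in the free coordinates, so that $\sum_xP(x)\Gamma_x=\Gamma+J_Y$. Each $\Delta_i$ is centered and independent of $X_i$. The first term of \eqref{eq:three} is therefore
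\[
\textstyle\E\sum_iD_\theta(X_i)+\frac12\E\sum_i\Delta_i^\top\Gamma_{X_i}\Delta_i+o(1).
\]
Let $Z_L(\Omega)$ be \eqref{eq:three} minus $\E\sum_iD_\theta(X_i)$. It is bounded above uniformly in $\Omega$ and $L$. Because the $\theta$-marginal of $\nu$ is in $\cL$, we have $I(X^L;Y^L|\Omega)=LC_0+\E_\nu Z_L$.

Take any sequence of input laws. After passing to a subsequence, either $\beta(X^L)\to\infty$, or $\beta(X^L)$ is bounded and $(\xi_k)_k$ converges in law. This choice does not depend on $\Omega$.

In the first case, linear independence provides a bounded $\psi$ with $\int\psi\,w_\theta(\cdot|x)=\chi(x)$ for all $x$. It is centered under $Q_\theta$. For $\|u\|=1$, \eqref{eq:lip} gives
\[
\textstyle\E[\sum_iu_i\psi(Y_i)\,|\,X^L,U]=\sum_iu_i\chi(X_i)+\cO(\|U\|).
\]
Jensen's inequality and \eqref{eq:dv} then force $D(P_{Y^L}\|Q_\theta^{\otimes L})\to\infty$. Thus $Z_L\to-\infty$ for every $\Omega$.

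In the second case, let $\Sigma_k$ be the covariance of the limit of $\xi_k$, and put $M_k=\diag(\Sigma_k-\Id,K_k)$. By \eqref{eq:lln}, the Hessian term tends to $\frac12\sum_k\tr(\Gamma+J_Y)K_k$. Lemma~\ref{lem:clt} with the function $\sigma$ gives the limits $JU_k+\cN(0,J)$. By data processing and semicontinuity,
\[
\liminf I(U;X^L,Y^L)\ge\tfrac12\sum_k\log\det(\Id+JK_k).
\]
Lemma~\ref{lem:clt} with the function $f'$ gives output statistics with limiting covariances $\Id+B'M_kB'^\top$. Under $Q_\theta^{\otimes L}$, these statistics converge to independent standard Gaussian vectors. Gaussian laws maximize entropy at a given covariance, so \eqref{eq:gram} yields
\[
\liminf D(P_{Y^L}\|Q_\theta^{\otimes L})\ge\tfrac12\sum_k\big[\tr GM_k-\log\det(\Id+GM_k)\big].
\]
Together these give $\limsup Z_L\le-\sum_k\ell_\theta(K_k,\Sigma_k)$. The reverse Fatou lemma and Lemma~\ref{lem:game}(b) complete the proof in both cases.
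\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We may assume $S>0$. Take $s$ so small that $V_s>0$. Then $\mathcal E>0$, since $\ell_\theta(0,\Id)=0$. Put $L=\lceil((1+s)\mathcal E/(s^2v^2))^{1/3}\rceil$.

Build a random path from frames. Each frame draws a fresh $\Omega$, contains $t^2$ conditionally independent windows \eqref{eq:sine}, and ends with a linear ramp of $t$ letters to the base point of the next frame. A ramp contributes at most $c/t$ to \eqref{eq:budget}. For large $t$, \eqref{eq:energy} and the law of large numbers show that the path is admissible with probability tending to one as $n\to\infty$.

Any reliable code, deterministic or random, is thus reliable on this random path. Reveal all the variables $\Omega$ to the decoder. The windows then act as independent channels. Fano's inequality, Lemma~\ref{lem:conv}, and $t\to\infty$ bound the rate by
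\[
C_0-\frac{V_s+\mathcal E/2-o(1)}L .
\]
The arithmetic--geometric mean inequality gives $V_s+\mathcal E/2\ge\frac32V_s^{2/3}\mathcal E^{1/3}$. Hence
\[
\liminf_{v\to0}\frac{C_0-C_2(v)}{v^{2/3}}\ge\frac{3\,(sV_s)^{2/3}}{2\,(1+s)^{1/3}} .
\]
Let $s\to0$ and use \eqref{eq:riemann}.

If the letters are independent, $\beta(X^L)=\cO(1)$ implies $\sum_i\|\E\chi(X_i)\|^2=\cO(1)$. Then $\Cov\xi_k\to\Id$, and the central limit theorem gives $\Sigma_k=\Id$ in the proof of Lemma~\ref{lem:conv}. The version of Lemma~\ref{lem:game} with $\Sigma_k=\Id$ therefore gives the bound for $C_\ind$.
\end{proof}

\section{Pilot-Free Soft GRAND with Deterministic Codes}
\label{sec:code}

This section uses only (A1) and $C_0>0$. The latter follows from (A2). From now on, random paths are finitely supported and independent of the input. If $\hat\theta^n$ is a function of the path, then \eqref{eq:lip} bounds $I(\theta^n;Y^n|X^n,\hat\theta^n)$ by $c\,\E\sum_i\|\theta_i-\hat\theta_i\|^2$. The chain rule gives
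\begin{equation}
I(X^n;Y^n)\ge I(X^n;Y^n|\theta^n)-H(\hat\theta^n)-c\,\E\sum_i\|\theta_i-\hat\theta_i\|^2 .
\label{eq:cover}
\end{equation}
Call $\Theta\cap L^{-1/2}\mathbb Z^d$ the \emph{grid}. For large $L$, every point of $\Theta$ is within $\sqrt{d/L}$ of it.

\begin{lemma}[Path Quantization]
\label{lem:quant}
For large $L$, every path has an approximation $\hat\theta^n$ with a prefix-free description such that the description length and $\sum_i\|\theta_i-\hat\theta_i\|^2$ are both at most
\[
\textstyle c\big(\sqrt L\sum_i\|\theta_i-\theta_{i-1}\|+n/L+\log L\big).
\]
\end{lemma}

\begin{proof}
Cut time into windows of length at most $L$, all but the last of length $L$. For a window with total variation $V$, put $k=1+\lceil\sqrt L\,V\rceil$. Cut the window into at most $k$ cells, each of which is a single letter or has at most $2L/k$ letters. On each cell, use the grid point nearest to the first parameter value. The squared error on the window is at most $(4L/k)V^2+2d\le4k+2d$.

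Describe the very first grid point with $c\log L$ nats. Describe each $k$, and the integer increments between successive grid points, in unary. The total length is within the stated bound.
\end{proof}

For i.i.d.\ input with law $P$, Lemma~\ref{lem:quant} and \eqref{eq:cover} give
\begin{equation}
I(X^n;Y^n)+c\sqrt L\,\E\sum_i\|\theta_i-\theta_{i-1}\|\ge n(C_0-c/L)-c\log L .
\label{eq:crude}
\end{equation}

\begin{lemma}[From Mutual Information to Codes]
\label{lem:code}
Let $\mu\ge0$. Suppose an input law $P_N$ on $\A^N$ satisfies
\[
I(X^N;Y^N)+\mu\,\E\sum_{i=2}^N\|\theta_i-\theta_{i-1}\|^p\ge NR_0+2
\]
for every random path. Then random codes with i.i.d.\ segments of law $P_N$ achieve every rate below $R_0-\mu v^p$, with error exponentially small uniformly over admissible paths. Moreover, $C_p(v)\ge R_0-(\mu+c)v^p$.
\end{lemma}

\begin{proof}
\emph{The ordering posterior.} We have $H(X^N|Y^N)=\inf_q\E[-\log q(X^N|Y^N)]$ over conditional laws $q$ bounded away from zero. Apply the minimax theorem to priors on a finite net of paths, and take $q$ within $1/2$ of optimal. Averaging $q$ with the uniform law costs at most $\log2$ and ensures $q\ge a^{-N}/2$.

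By \eqref{eq:lip}, the expected log loss is then Lipschitz in the path, with a constant independent of $q$. Periodic steps may be reduced modulo their periods, so the paths form a compact set. A fine enough net thus costs at most another $1/2$. The score $\iota=\log[q(x^N|y^N)/P_N(x^N)]$ is bounded on the support of $P_N$, and on every path
\[
\E\,\iota\ge NR_0-\mu\sum_{i=2}^N\|\theta_i-\theta_{i-1}\|^p .
\]

\emph{Random codes.} Let $R<R'<R_0-\mu v^p$. Identify candidate words with corrections of a fixed reference decision. The soft GRAND decoder queries the candidates whose segments lie in the support of $P_N$, in nonincreasing order of total score. It returns the first codeword and abandons when the score falls below $nR'$.

By Hoeffding's inequality, the transmitted word misses this threshold with exponentially small probability. Since $\sum_xP_N(x)e^{\iota(x,y)}\le1$, each other codeword reaches it with probability at most $e^{-nR'}$. This proves the first claim.

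\emph{A deterministic code of positive rate.} Apply the first claim to \eqref{eq:crude} with a fixed large $L$. We obtain $v_1,\varepsilon>0$ and a random code of positive rate whose error is at most $e^{-\varepsilon n}$ on every path of total variation at most $nv_1$.

For small $v_0<v_1$, use Lemma~\ref{lem:quant} with $L=\lceil v_0^{-2/3}\rceil$. It partitions the paths of total variation at most $nv_0$ into at most $\exp(cv_0^{2/3}n)$ classes of squared diameter at most $cv_0^{2/3}n$. Pick a path in each class. If $v_0$ is small, some deterministic code has error at most $e^{-\varepsilon n/2}$ on all the picked paths.

By \eqref{eq:lip}, the log-likelihood ratio of a path to its representative has mean and variance at most $cv_0^{2/3}n$, given the codeword. For small $v_0$, it exceeds $\varepsilon n/4$ with probability $o(1)$. The error is thus at most $o(1)+e^{-\varepsilon n/4}$ on every path of total variation at most $nv_0$. The constant $v_0$ depends only on the family.

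\emph{Removing shared randomness.} Following \cite{ahlswede}, draw $n^2$ independent codes from the ensemble of the first claim. The admissible paths have a net of size $\exp(\cO(n\log n))$ whose channel laws approximate theirs within $1/n$ in total variation. By Hoeffding's inequality, on a given path the mean error of the $n^2$ codes exceeds its expectation by $n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. Hence some choice of codes has vanishing mean error on all admissible paths.

Make the index of the code part of the message, and send it with the preceding deterministic code in a prefix of length $n_0=\lceil n(v/v_0)^p\rceil$. An admissible path has total variation at most $n_0v_0$ on the prefix. The prefix costs at most $cv^p$ in rate.
\end{proof}

\begin{corollary}[Total-Variation Drift]
\label{cor:tv}
Under (A1) and $C_0>0$, we have $C_0-C_1(v)=\cO(v^{2/3})$. If also (A2) holds and $S>0$, then $C_0-C_1(v)$ has exact order $v^{2/3}$.
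\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:code} to \eqref{eq:crude} with $L=\lceil v^{-2/3}\rceil$ and long segments. The reverse bound follows from $C_1\le C_2$ and Section~\ref{sec:conv}.
\end{proof}

\section{Achievability with Spectrally Shaped Inputs}
\label{sec:ach}

Fix $s$, take $\Sigma_k$ and $\delta$ from Lemma~\ref{lem:game}(a), and put $P_{(L)}=P+\delta/L$. In this section we use the orthonormal cosine basis
\[
b_0(i)=L^{-1/2},\qquad b_k(i)=\sqrt{2/L}\,\cos\frac{\pi k(i-1/2)}L,\quad 1\le k<L .
\]
Constants implied by $\cO(\cdot)$ may depend on $s$, but $c$ does not.

\begin{lemma}[Shaped Input Laws]
\label{lem:input}
There are laws of $X^L$ under which every letter has law $P_{(L)}$, the vector $(\xi_k)_{k=1}^r$ converges in law to $\bigotimes_k\cN(0,\Sigma_k)$, $\beta(X^L)=\cO(1)$, and
\[
\limsup_{L\to\infty}\mathcal D_L\le\sum_k\tau(\Sigma_k),\qquad \mathcal D_L\coloneqq D\big(P_{X^L}\|P_{(L)}^{\otimes L}\big).
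\]
\end{lemma}

\begin{proof}
Take the density of the target law with respect to the standard Gaussian law. Multiply it by an even, smooth, compactly supported cutoff, normalize, and call the result $\rho$. Tilt $P^{\otimes L}$ by $\rho(\xi)$. By the central limit theorem, $\xi$ converges to the law with density $\rho$, and the divergence from $P^{\otimes L}$ converges to the Gaussian mean of $\rho\log\rho$.

Let $\xi^{-i}$ be $\xi$ without its $i$th summand. Taylor expansion gives, under $P^{\otimes L}$,
\[
\E[\rho(\xi)|X_i=x]=\E\rho(\xi^{-i})+\E\nabla\rho(\xi^{-i})\cdot\big(b_k(i)\chi(x)\big)_k+\cO(1/L).
\]
Because $\nabla\rho$ is odd, $\E\nabla\rho(\xi^{-i})\to0$ uniformly in $i$. Every tilted marginal is therefore within $o(L^{-1/2})$ of $P_{(L)}$.

Independently resample each letter with probability $o(L^{-1/2})$, from a law chosen to make its marginal exactly $P_{(L)}$. This is possible because $P$ has full support, and it changes $\xi$ by $o(1)$ in mean. By data processing, $\mathcal D_L$ is at most the divergence of the tilted law from the product of its marginals. That is at most its divergence from $P^{\otimes L}$.

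Let the cutoff increase to one slowly enough with $L$. Finally, $D(P_{X^L}\|P^{\otimes L})=\mathcal D_L+o(1)$, so \eqref{eq:dv} bounds $\beta(X^L)$.
\end{proof}

\begin{lemma}[Window Achievability]
\label{lem:window}
For all large $L$, the input of Lemma~\ref{lem:input} has the following property. If $\theta^\circ\in\Theta$, $\kappa\ge0$, and a random path always satisfies
\[
\Big\|\frac1L\sum_i\theta_i-\theta^\circ\Big\|\le\sqrt{d/L},\qquad L^2\sum_{i=2}^L\|\theta_i-\theta_{i-1}\|^2\le\kappa,
\]
then
\begin{equation}
I(X^L;Y^L)\ge LC_0-V_s-\tfrac12s^2\kappa-\tfrac12d\bar J-2 .
\label{eq:window}
\end{equation}
\end{lemma}

\begin{proof}
Suppose \eqref{eq:window} fails along a sequence $L\to\infty$. We pass to subsequences freely. The cosine coefficients $U_k$ of $(\theta_i-\theta^\circ)_i$ satisfy
\begin{equation}
\|U_0\|^2\le d,\qquad \sum_{k\ge1}\Big(2L\sin\frac{\pi k}{2L}\Big)^2\|U_k\|^2\le\kappa,
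\qquad\text{where}\quad 2L\sin\frac{\pi k}{2L}\ge2k .
\label{eq:cos}
\end{equation}

\emph{Localization.} Round the first $\lceil(1+\kappa)^{1/3}\rceil$ coefficients, or all of them if there are fewer, to integer vectors. Discard the others and project the resulting path letterwise onto $\Theta$. Subadditivity of conditional entropy gives $I(X^L;Y^L|\theta^L)\ge\E\sum_iI(P_{(L)},W_{\theta_i})-\mathcal D_L$. Hence \eqref{eq:cover} and \eqref{eq:cos} give
\[
I(X^L;Y^L)\ge\E\sum_i\cI(\theta_i)-\cO(1)-c(1+\kappa)^{1/3}\log(2+\kappa).
\]
Failure of \eqref{eq:window} thus forces $\kappa=\cO(1)$ and $\E\sum_i(\cI(\theta_i)-C_0)=\cO(1)$. It follows that $\theta_i-\theta^\circ=\cO(L^{-1/2})$, and we may assume $\theta^\circ\to\theta\in\Theta_*$.

Let $\Pi$ reset the coordinates pinned at $\theta$ to their values at $\theta$. By (A2), $\|\theta'-\Pi\theta'\|=\cO(\cI(\theta')-\cI(\Pi\theta'))$ and $\cI(\theta')\ge\cI(\Pi\theta')$ for $\theta'\in\Theta$ near $\theta$. Hence $\E\sum_i\|\theta_i-\Pi\theta_i\|=\cO(1)$. With $\theta^{(L)}=\Pi\theta^\circ$, this implies
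\[
\Delta_i\coloneqq\theta_i-\theta^{(L)}=\cO(L^{-1/2}),\qquad \E\sum_i\|\theta_i-\Pi\theta_i\|^2\to0 .
\]
From now on, set the pinned components of the $U_k$ to zero. They still satisfy \eqref{eq:cos}, and their total mean-square distance from the coefficients of $(\Delta_i)_i$ vanishes. We may assume that $(U_k)_{k=1}^r$ converges in law. Put $K_k=\lim\E U_kU_k^\top$ and $M_k=\diag(\Sigma_k-\Id,K_k)$.

\emph{An exact identity.} For a parameter $\theta'$, let $p_{\theta'}(x|y)$ be the posterior under $P_{(L)}\times W_{\theta'}$. Given $(X^L,Y^L)$, draw $\tilde X_i\sim p_{\theta^{(L)}}(\cdot|Y_i)$ independently. Since $H(X^L)=LH(P_{(L)})-\mathcal D_L$,
\begin{equation}
I(X^L;Y^L)=\E\sum_iI(P_{(L)},W_{\theta_i})-\E\sum_i\log\frac{p_{\theta_i}(X_i|Y_i)}{p_{\theta^{(L)}}(X_i|Y_i)}-\mathcal D_L+D\big(P_{X^LY^L}\|P_{\tilde X^LY^L}\big).
\label{eq:identity}
\end{equation}

For the first term, use $\cI(\theta_i)\ge\cI(\Pi\theta_i)$ and expand about the window mean of the $\Pi\theta_i$. The linear terms cancel and $\cI\ge C_0$ at the mean. Since $\Gamma\succeq0$, the first term is at least
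\begin{equation}
LC_0+\delta\cdot D_\theta+\tfrac12\sum_{k=1}^r\tr\Gamma K_k+o(1).
\label{eq:term1}
\end{equation}

Given $\theta_i$, the expected log posterior ratio is a joint divergence minus an output divergence. Their quadratic expansions show that the second sum in \eqref{eq:identity} has expectation
\[
\tfrac12\sum_{k\ge0}\E\,U_k^\top(J-J_Y)U_k+o(1).
\]
For $k>r$ we have $(2sk)^2\ge\bar J$, so the budget in \eqref{eq:cos} pays for these modes. This expectation is therefore at most
\begin{equation}
\tfrac12d\bar J+\tfrac12s^2\kappa+\tfrac12\sum_{k=1}^r\tr(J-J_Y-\omega_k^2\Id)K_k+o(1).
\label{eq:term2}
\end{equation}

\emph{The last divergence.} Center $f'$ by its mean, and $f''$ by its conditional mean given $Y$, both under $P_{(L)}\times W_{\theta^{(L)}}$. Let $T'_k$, $T''_k$, and $\tilde T''_k$ be the cosine coefficients of the centered sequences $f'(Y_i)$, $f''(X_i,Y_i)$, and $f''(\tilde X_i,Y_i)$. Generate $\tilde X_i$ from an independent uniform variable appended to $Y_i$, so that Lemma~\ref{lem:clt} applies to all three sequences.

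The third sequence has conditional mean zero given $(X_i,Y_i)$. In the limit, the $\tilde T''_k$ are therefore i.i.d.\ standard Gaussian vectors independent of $(T'_k)_k$. The limit of $\xi_k$ is centered and independent of that of $U_k$. So the limit of $(T'_k,T''_k)$ has second-moment matrix $F_k=\Id+BM_kB^\top\succ0$. Call its diagonal blocks $F_k'=\Id+B'M_kB'^\top$ and $F_k''$.

By data processing and semicontinuity, the lower limit of the last term of \eqref{eq:identity} is at least the conditional divergence of $(T''_k)_k$, given $(T'_k)_k$, from the standard Gaussian law. Linear regression and the Gaussian entropy bound give
\[
h\big((T''_k)_k\,|\,(T'_k)_k\big)\le\sum_kh(T''_k|T'_k)\le\tfrac12\sum_k\log\frac{\det(2\pi eF_k)}{\det(2\pi eF'_k)} .
\]
That conditional divergence is thus at least
\begin{equation}
\tfrac12\sum_{k=1}^r\Big[\tr(F''_k-\Id)-\log\frac{\det F_k}{\det F'_k}\Big]
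=\sum_{k=1}^r\Big[\tau(\Sigma_k)+\tfrac12\tr(J-J_Y-\Gamma)K_k-\ell_\theta(K_k,\Sigma_k)\Big].
\label{eq:term3}
\end{equation}
The equality follows from \eqref{eq:gram}, which gives
\[
\det F_k=\det\Sigma_k\det(\Id+JK_k),\quad \det F'_k=\det(\Id+GM_k),\quad \tr(F''_k-\Id)=\tr\big(\diag(\Id,J)-G\big)M_k .
\]

Insert \eqref{eq:term1}--\eqref{eq:term3} and Lemma~\ref{lem:input} into \eqref{eq:identity}. We obtain
\[
I(X^L;Y^L)-LC_0+\tfrac12s^2\kappa+\tfrac12d\bar J\ge\delta\cdot D_\theta-\sum_{k=1}^r\big[\ell_\theta(K_k,\Sigma_k)-\tfrac12\omega_k^2\tr K_k\big]-o(1).
\]
By Lemma~\ref{lem:game}(a), the right side is at least $-V_s-1-o(1)$. This contradicts the failure of \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $N=mL$, and let $X^N$ consist of $m$ independent windows from Lemma~\ref{lem:input}. Take any random path and set $\theta_0=\theta_1$. For window $j$, let $\theta^\circ_j$ be a grid point nearest to the window mean, and put
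\[
\kappa_j=\Big\lceil L^2\sum_{i\text{ in window }j}\|\theta_i-\theta_{i-1}\|^2\Big\rceil .
\]
Consecutive grid points differ by at most $(\sqrt{\kappa_{j-1}}+\sqrt{\kappa_j}+2\sqrt d)/\sqrt L$. Describing the $\kappa_j$ and these differences shows that $\zeta=(\theta^\circ_j,\kappa_j)_j$ has entropy
\[
H(\zeta)\le c\log L+c\sum_j\E\log(2+\kappa_j).
\]
The input windows are independent of each other and of $\zeta$. Hence $I(X^N;Y^N)+H(\zeta)$ is at least the sum of the window mutual informations given $\zeta$. Apply Lemma~\ref{lem:window} to each of these. Using $\log(2+\kappa)\le s^3\kappa+c\log(2/s)$ and \eqref{eq:riemann}, we get
\[
I(X^N;Y^N)+\big(\tfrac12+cs\big)(sL)^2\,\E\sum_{i=2}^N\|\theta_i-\theta_{i-1}\|^2
\ge N\Big(C_0-\frac{S+cs\log(2/s)}{sL}\Big)-c\log L .
\]
Lemma~\ref{lem:code}, with $m\to\infty$, now gives for all large $L$
\[
C_0-C_2(v)\le\frac{S+cs\log(2/s)}{sL}+\big(\tfrac12+cs\big)(sL)^2v^2+cv^2 .
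\]
Take $L=\lceil(S+s)^{1/3}s^{-1}v^{-2/3}\rceil$. Letting $v\to0$ and then $s\to0$ proves $\limsup v^{-2/3}(C_0-C_2(v))\le\frac32S^{2/3}$.

For $C_\ind$, fix $\Sigma_k=\Id$. The i.i.d.\ law $P_{(L)}^{\otimes L}$ has all the properties in Lemma~\ref{lem:input}. The same argument and the first claim of Lemma~\ref{lem:code} give the bound with $S_\ind$.
\end{proof}

\section{The Gain from Spectral Shaping}

\begin{theorem}[Positivity and Strict Shaping Gain]
\label{thm:gain}
Assume (A1)--(A2).
\begin{enumerate}
\item[(a)] The following are equivalent: $S>0$; $S_\ind>0$; some $\lambda\in\cL$ gives positive mass to the parameters at which $J-J_Y-\Gamma$ has a positive eigenvalue.
\item[(b)] If $G_c=0$ throughout $\Theta_*$, then $S=S_\ind$.
\item[(c)] If $S>0$ and $G_c$ is injective on the free coordinates throughout $\Theta_*$, then $S<S_\ind$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $J_Y\preceq J$, concavity of $\log\det$ gives
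\begin{equation}
\ell_\theta(K,\Id)=\tfrac12\log\frac{\det(\Id+JK)}{\det(\Id+J_YK)}-\tfrac12\tr\Gamma K\le\tfrac12\tr(J-J_Y-\Gamma)K,
\label{eq:linear}
\end{equation}
with equality to first order at $K=0$. If the eigenvalue condition fails, then $S=S_\ind=0$. If it holds for $\lambda$, then $\int\varphi_\theta(\Id,\omega)\,d\lambda>0$ for small $\omega$. For $\Sigma\ne\Id$, the integral is positive by \eqref{eq:ell0}. The minimum over $\Sigma$ is attained, so $\Phi(\lambda,\omega)>0$ and $S>0$.

(b) Put $G_K=G_X-G_cK(\Id+J_YK)^{-1}G_c^\top$. Taking a Schur complement in \eqref{eq:ell} gives
\begin{equation}
\ell_\theta(K,\Sigma)=\ell_\theta(K,\Id)+\tfrac12\big[\tr G_X(\Sigma-\Id)-\log\det\big(\Id+G_K(\Sigma-\Id)\big)\big].
\label{eq:schur}
\end{equation}
If $G_c=0$, the last term is $\ell_\theta(0,\Sigma)\ge0$, so $\Sigma=\Id$ is optimal.

(c) Along $\Sigma=(1-t)\Id$, the derivative of \eqref{eq:schur} at $t=0$ is $-\frac12\tr G_cK(\Id+J_YK)^{-1}G_c^\top\le0$. If $\varphi_\theta(\Id,\omega)>0$, every maximizing $K$ is nonzero and supported on the free coordinates, so this derivative is negative.

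By Danskin's theorem, the right derivative of $\varphi_\theta$ along this ray is the maximum of these derivatives over the compact set of maximizers. It is thus nonpositive, and negative wherever $\varphi_\theta(\Id,\omega)>0$. Convexity allows differentiation under the integral. Hence $\Phi(\lambda,\omega)<\int\varphi_\theta(\Id,\omega)\,d\lambda$ whenever the right side is positive. Apply this to a prior $\lambda$ that attains $S$.
\end{proof}

For binary input and a fixed $(\theta,K)$, the minimizer of \eqref{eq:schur} is $\Sigma=[1+G_X^{-1}-G_K^{-1}]^+$. This is a water-filling rule for the spectrum of the codeword's composition, and it can prescribe a spectral null.

\subsection{Phase Drift in Gaussian Noise}

Let $Y=e^{\mathrm j\theta}x+N$, where $x$ is a constellation point and $N=N_1+\mathrm jN_2$ has independent standard Gaussian components. Suppose the capacity-achieving input has full support. Then (A1)--(A2) hold, $\Theta_*=\Theta$, $\Gamma=0$, and neither $J$ nor $G$ depends on $\theta$.

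The function $\eta(K)=(J-J_Y)/[(1+JK)(1+J_YK)]$ is nonincreasing, so $\varphi(\Id,\omega)=\frac12\int_0^\infty[\eta(K)-\omega^2]^+dK$. Integration over $\omega$ gives
\begin{equation}
S_\ind=\frac1{3\pi}\int_0^\infty\eta(K)^{3/2}\,dK=\frac{2\,(J-J_Y)^{3/2}}{3\pi\,(\sqrt J+\sqrt{J_Y})^2}.
\label{eq:closed}
\end{equation}

For phase-shift keying with equally spaced points, $\E[\sigma|Y]$ is invariant under the rotations of the constellation. It is therefore uncorrelated with $\chi(X)$, so $G_c=0$ and
\[
C_2(v)=C_0-\Big(\frac3{2\pi^2}\Big)^{1/3}\frac{J-J_Y}{(\sqrt J+\sqrt{J_Y})^{4/3}}\,v^{2/3}+o(v^{2/3}).
\]
Adding a residual carrier makes $G_c$ nonzero.

\begin{corollary}[Unbounded Penalty for Independent Letters]
\label{cor:carrier}
Let $Y=e^{\mathrm j\theta}(\alpha+\mathrm j\gamma X)+N$ with $X\in\{-1,1\}$ and $\alpha,\gamma>0$. Uniform input achieves the capacity of every $W_\theta$, but $0<S<S_\ind$. If $\gamma^2\le1/2$, then
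\[
\lim_{v\to0}\frac{C_0-C_\ind(v)}{C_0-C_2(v)}\ge\big[6(\gamma^2+\alpha^{-2})\big]^{-2/3}.
\]
\end{corollary}

\begin{proof}
Each $W_\theta$ is a binary-input Gaussian channel, so uniform input is optimal. At $\theta=0$, take $\chi(X)=X$. Then $\sigma=\alpha N_2-\gamma XN_1$, where $N_1$ is determined by $Y$, and $\E[X|Y]=\tanh(\gamma\operatorname{Im}Y)$. Put $g=G_X=\E\tanh(\gamma^2+\gamma N_2)$. Since $\tanh$ is odd and $1$-Lipschitz, $g\le\gamma^2$. Direct calculation gives
\[
J=\alpha^2+\gamma^2,\qquad J-J_Y=\gamma^2(1-g)(1+\alpha^2),\qquad G_c=\alpha\gamma(1-g).
\]
Theorem~\ref{thm:gain} now gives $0<S<S_\ind$.

Let $\gamma^2\le1/2$. By \eqref{eq:linear}, $\Phi=0$ for $\omega^2\ge J-J_Y$. At lower frequencies, use the spectral null $\Sigma=0$, for which
\[
\ell(K,0)=\tfrac12\log\frac{1+(\alpha^2+\gamma^2)K}{1+(\alpha^2+\gamma^2g)K}-\tfrac12\big[g+\log(1-g)\big]\le\frac{\gamma^2}2(\alpha^{-2}+\gamma^2).
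\]
Thus $S\le\gamma^2(\alpha^{-2}+\gamma^2)\sqrt{J-J_Y}/(2\pi)$. On the other hand, $(J-J_Y)/J\ge\gamma^2/2$, so \eqref{eq:closed} gives $S_\ind\ge\gamma^2\sqrt{J-J_Y}/(12\pi)$. By Theorem~\ref{thm:main}, the limit equals $(S_\ind/S)^{2/3}$, and the bound follows.
\end{proof}

\section{Conclusion}

For channel families satisfying (A1)--(A2), root-mean-square drift $v$ lowers the average-error capacity by $\frac32(Sv)^{2/3}+o(v^{2/3})$, and soft GRAND reaches this limit without pilots. When fluctuations of the input composition mimic the drift, as in Theorem~\ref{thm:gain}(c), the codebook must be shaped as well. Ensembles with independent letters then lose strictly more under every decoder. For total-variation drift with $S>0$, we determined the order of the loss but not its constant. The codes and the ordering posterior come from existence arguments, and we make no claim about their complexity.

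\end{document}
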